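# Unfolding Tightly Wound Rolls Using Multiple Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally linear methods fail when a neighborhood contains points from different layers of a manifold. On a $d$-dimensional roll with $T$ turns, nearest neighbors avoid such short circuits only with about $T^{d+1}$ samples. We show that order $T^{3/2}\log T$ samples suffice in every fixed dimension $d\ge2$, and that no method succeeds with fewer in the worst case. The task is to recover all geodesic distances to within a fraction of a turn, in a convex part of the manifold away from its edge. The manifold may be any isometric hypersurface with bounded curvature, volume and length $O(T)$, and layers at least $1/T$ apart. The sampling is uniform up to a constant factor, and the noise is at most a small multiple of $1/T$. The algorithm selects long thin neighborhoods that keep a full set of accurate weight vectors, and it takes polynomial time in fixed dimension. It also handles sheets that cross, provided the area of near contact is small.

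## 1 Introduction

Isomap [14], locally linear embedding (LLE) [13], local tangent space alignment [17] and the modified LLE (MLLE) of Zhang and Wang [16] all start from the nearest neighbors of each point. When the manifold passes close to itself, some of these neighbors lie on another layer, and the embedding can collapse. Balasubramanian and Schwartz [6] demonstrated this *short circuit* problem on the Swiss roll. The standard guarantees exclude it by taking the sample spacing below the distance between layers, or below the reach [7, 11, 2]. For a roll with $T$ turns in a bounded region, this requires $N\gtrsim T^{d+1}$ points.

Local flatness is known to help. It has been used to adapt neighborhoods [15], to remove clutter [1] and to resolve transversal intersections [5]. The closest result to ours is by Arias-Castro, Chen and Lerman [3], who separate a fixed number of surfaces whose distance is of the order of the *square* of the sample spacing. On a roll, that scale corresponds to $N\approx T^{1+d/2}$.

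Our starting point is an observation in [16]. A good set of $k$ neighbors has $k-d$ independent, nearly exact weight vectors, and a badly selected set has fewer. MLLE responds to a bad set by using fewer weights. We use the same count to choose the neighborhood. The count does not require the neighbors to be near, and an isometric hypersurface has good neighborhoods that are long in all directions but one.

This leads to the sample complexity of the short circuit problem for isometric hypersurfaces, up to constants. Suppose the curvature is bounded and the layers are $\delta$ apart. Then order $\delta^{-1/2}\log N$ samples per unit volume determine the metric away from the edge, however many layers there are (Theorem 4.1). The theorem also covers crossing sheets with small overlap, and manifolds of higher codimension whose Gauss map has rank at most one. For a roll it gives $N\asymp T^{3/2}\log T$, and Theorem 5.1 shows that this is optimal, including the logarithm. At this sample size a typical point's nearest neighbors are on other turns.

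The difficulty is that a long neighborhood can be flat and still be wrong. If all layers step up by $\delta$ across a narrow band, a thin neighborhood can run straight through the band onto the next layer, and it will usually contain no sample that shows this. We therefore join neighborhoods into chains, as is done for filament detection in [4]. There are far too many chains for a union bound. The main step shows that a chain which runs across the true rulings is essentially determined by the manifold. Its proof uses the classical quadric through three skew lines, in a row-and-column argument similar to bivariate low-degree testing [12].

The results are theoretical, and the degree of the polynomial running time grows with the dimension. Our global step uses shortest paths, and we do not analyze the eigenvector step of MLLE.

## 2 The Weights on Long Thin Neighborhoods

Let $d\ge2$. We assume the following about the data $x_1,\dots,x_N\in\mathbb R^m$.

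**(A1)** The set $\Omega\subset\mathbb R^d$ is bounded and open. The map $f:\Omega\to\mathbb R^m$ is smooth, $Df^TDf=I$, and $|D^2f(e,e)|\le1$ for unit vectors $e$. Its Gauss map, which sends $\tau$ to the tangent space at $f(\tau)$, has rank at most one.

**(A2)** A *window* $W\subset\mathbb R^m$ is given that keeps away from the edge: $B(\tau,1)\subset\Omega$ whenever $\operatorname{dist}(f(\tau),W)\le1$.

**(A3)** The pairs $(\tau_i,x_i)$ are independent. The $\tau_i$ have a common density between $\rho/N$ and $\Lambda\rho/N$ on $\Omega$, and $|x_i-f(\tau_i)|\le h^2$.

For $m=d+1$ the rank condition is automatic, by the Gauss equation. We do not require $f$ to be injective or $\Omega$ to be connected. The number $h$ is the resolution of the algorithm. The letters $C,c$ denote positive constants depending only on $d,m,\Lambda$.

If $[\tau,\tau']\subset\Omega$ has length $s\le1$, projection on the tangent at its midpoint gives
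$$s\ge|f(\tau)-f(\tau')|\ge2\sin(s/2)\ge s(1-s^2/24).\tag{2.1}$$

Call $\tau$ *$\delta$-clear* if $|f(\tau)-f(\tau')|\ge\delta$ whenever $|\tau-\tau'|\ge1$. The map has *gap* $\delta$ if every point is $\delta$-clear. To allow crossings, define the *overlap*
$$\omega(\delta)=\sup_\tau\ \operatorname{vol}\big\{\tau'\in\Omega:\ |\tau'-\tau|\ge\tfrac12,\ \operatorname{dist}\big(f(\tau'),f(B(\tau,\tfrac14))\big)<\delta\big\},$$
where the supremum is over $\operatorname{dist}(f(\tau),W)\le\frac12$. A gap $\delta\le\frac18$ gives $\omega(\delta)=0$. For hypersurfaces, a piece of unit size that crosses at an angle bounded below contributes $O(\delta)$.

A *frame* is an orthonormal affine coordinate system $x=(y,z)\in\mathbb R^d\times\mathbb R^{m-d}$. We write $y=(y',y_d)$, and $B_r$ for the ball $|y|\le r$. The next statement turns the count of accurate weights into a geometric test. In higher codimension it applies to each coordinate of $z$.

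**Theorem 2.1** *Let $x_j=(y_j,z_j)\in\mathbb R^d\times\mathbb R$, $0\le j\le k$, where $y_1,\dots,y_k$ affinely span $\mathbb R^d$. The space $\mathcal W=\{w:\sum w_j=0,\ \sum w_jy_j=0\}$ has a basis $(-1,w^{(\ell)})$, $\ell=1,\dots,k-d$, formed from weight vectors $w^{(\ell)}$ for $x_0$. Moreover,*
$$\max_{0\ne w\in\mathcal W}\frac{|\sum_jw_jx_j|}{\|w\|_1}=\min_{A\ \mathrm{affine}}\ \max_j|z_j-A(y_j)|.$$

*Proof.* The space $\mathcal W$ is the annihilator of the affine functions, so it has dimension $k-d$. By the spanning assumption, $w_0$ does not vanish identically on it, which gives the basis. On $\mathcal W$ we have $\sum w_jx_j=(0,\sum w_jz_j)$, and the identity is $\ell_1$–$\ell_\infty$ duality. ∎

### 2.1 Rulings

A *ruling* is a family of hyperplanes, called *leaves*, which in some orthonormal coordinates has the form
$$\{y_d=t+\langle g(t),y'\rangle\},\qquad t\in\mathbb R,\quad |g|\le1,\quad \operatorname{Lip}(g)\le L.$$
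The constant $L$ comes from the next lemma. We then fix a small constant $r$ with $300Lr\le1$, so that each $y\in B_{30r}$ lies on exactly one leaf $t(y)$. A function on $B_{8r}$ is *$\kappa$-ruled* if, on the $5h$-neighborhood of each leaf of some ruling, it is within $\kappa$ of an affine map.

**Lemma 2.2** *There are constants $r_0,L$ such that the following holds for small $r$. Suppose that $B(\tau,1)\subset\Omega$, that $f(\tau)$ is within $10r$ of the origin of a frame, and that the tangent space there has slope at most $1$ over the $y$-space. Then $f$ maps a neighborhood of $\tau$ in $B(\tau,\frac18)$ onto the graph of a function $u$ on $B_{r_0}$, with $\|Du\|\le2$ and $\|D^2u\|\le C$. There is a ruling with $\operatorname{Lip}(g)\le L/2$ such that $Du$ is constant on each leaf within $B_{30r}$. In particular, $u$ is $Ch^2$-ruled.*

*Proof.* The graph exists by the inverse function theorem. We use the following classical fact ([8, Lemma 2], [9, Lemma 2]; see [10] for later developments). Suppose a smooth function on a ball has Hessian of rank at most one, and the Hessian is nonzero at $y$. Then on the hyperplane section through $y$ parallel to its kernel, the gradient is constant and the Hessian stays nonzero.

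Apply this to a component of $u$ with nonzero Hessian at $y$. By (A1), the Hessians of all components vanish on that kernel along the section, so $Du$ is constant on it. Two such sections are equal or disjoint in $B_{r_0}$.

Consider the sections through points of $B_{30r}$ at which $D^2u\neq0$. Disjointness forces their mutual angles to be $O(r)$. In any coordinates in which their slopes are at most $\frac12$, disjointness over $|y'|\le r_0/2$ gives $|g-\tilde g|\le(2/r_0)|t-\tilde t|$. Extend $g$ by continuity, linearly across gaps, and by constants at the ends. If there are no sections, take $g=0$. The leaves added by continuity are limits of sections. On the other added leaves, $D^2u=0$ within $B_{30r}$. Take $L=4/r_0$. ∎

We call such a graph a *sheet*.

### 2.2 Two rulings that cross

Weights along two crossing families of lines are redundant. The first form of this fact is planar.

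**Lemma 2.3** *There are absolute constants $\epsilon_*,C$ with the following property. In the $(\alpha,\beta)$-plane, take lines $\ell_i$ and $\ell'_j$, $0\le i,j\le3$, whose coefficients are within $\epsilon_*$ of those of $\beta=i$ and $\alpha=j$. Let $\ell^*$ be another line within $\epsilon_*$ of $\alpha=0$, and let $\ell_0,\ell_0',\ell^*$ pass through the origin. Let the lines carry affine functions $a_i,b_j,b^*$. Suppose that for $i=1,2,3$, the function $a_i$ differs from each of $b_0,\dots,b_3,b^*$ by at most $\kappa$ at the corresponding crossing. Put $\kappa'=\max_{j\ge1}|a_0-b_j|(\ell_0\cap\ell_j')$. Then*
$$|b_0(0)-b^*(0)|\le C\kappa,\qquad|a_0(0)-b_0(0)|\le C(\kappa+\kappa').$$

*Proof.* Work in $[-4,4]^2$. We may subtract one affine function of the plane from all the functions. Choose it to minimize $H=\max_{i\ge1}\sup|a_i|$. Then $b_j,b^*=O(H+\kappa)$ and $a_0=O(H+\kappa+\kappa')$. This settles the case $H\le\kappa/\epsilon_*$.

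Otherwise scale so that $H=1$ and $\kappa<\epsilon_*$. Regard each $a_i$ as a function of $\alpha$. Since $b_1,b_2$ are affine, $a_1-2a_2+a_3=O(\epsilon_*)$ at $\alpha=1,2$, and hence throughout. It follows that on $\ell_1,\ell_2,\ell_3$,
$$a_i=\nu\alpha\beta+(\text{a common bounded affine function})+O(\epsilon_*).$$
Here $\nu=O(1)$, and minimality of $H$ gives $|\nu|\ge1/20$. Subtract the affine function and divide by $\nu$.

The graphs of $a_1,a_2,a_3$ are now $O(\epsilon_*)$-perturbations of the pairwise skew lines $\{\beta=i,\ z=i\alpha\}$. The quadratic polynomials vanishing on those three lines are the multiples of $z-\alpha\beta$. Thus the nine linear conditions on the ten coefficients are independent. Consequently some quadratic $q$, with coefficients within $O(\epsilon_*)$ of those of $z-\alpha\beta$, vanishes on the three graphs. For small $\epsilon_*$ we have $\partial_zq\ge\frac12$ in the bounded region that concerns us.

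On the graph of any $b_j$ or of $b^*$, the polynomial $q$ is a quadratic in one variable that is $O(\kappa)$ at three separated points. So it is $O(\kappa)$ throughout, and evaluation over the origin gives the first bound. The second bound is immediate if $\kappa'\ge1$. If $\kappa'<1$, then $q=O(\kappa+\kappa')$ at three separated points of the graph of $a_0$, and therefore also over the origin. ∎

Now let $u,v$ have rulings whose leaves at $y_0\in B_{6r}$ have unit normals $n,n'$ at an angle $\theta\in(0,\pi/2]$. For a small constant $\sigma\le r/100$, define *box coordinates* $p=(\alpha,\beta,\gamma)$ by
$$\alpha=\frac{\langle n',y-y_0\rangle}{\sigma\theta},\qquad\beta=\frac{\langle n,y-y_0\rangle}{\sigma\theta},\qquad\gamma=\frac{P(y-y_0)}{\sigma},$$
where $P$ projects onto $\{n,n'\}^\perp$. Then $|y-y_0|\le4\sigma|p|$. Unit volume in these coordinates corresponds to volume $\asymp\sigma^d\theta$ in $y$. Unit area on a leaf corresponds to area $\asymp\sigma^{d-1}$.

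Call the leaves of $u$ *rows* and those of $v$ *columns*. Subtract the equation of the leaf through $y_0$ from that of a general leaf, and rescale. The rows and columns take the form
$$\beta=s+\langle b(s),p\rangle,\qquad\alpha=s'+\langle b'(s'),p\rangle,$$
where $b,b'$ vanish at $0$ and are $C\sigma$-Lipschitz. So on $|p|\le20$, the map $p\mapsto(s',s,\gamma)$ is within $C\sigma$ of the identity in Lipschitz norm. Define the box
$$X_R=\{|s|\le R,\ |s'|\le R,\ |\gamma|\le R\},\qquad \tfrac15\le R\le6.$$
Say that $v$ *fits $u$ at level $\kappa$* if, on every column, $|u-v|\le\kappa$ within $X_R$ outside a set of area $\eta$. Areas here are measured in box coordinates.

**Theorem 2.4** *For small enough constants $\sigma,\eta$, the following holds. Let $u,v$ be $\kappa$-ruled, and let $v$ fit $u$ at level $\kappa$.*

*(i) Let $v^*$ also be $\kappa$-ruled and fit $u$ at level $\kappa$. Suppose its ruling is written in the same coordinates as that of $v$, with the same leaf at $y_0$ and the same two bounding columns of $X_R$. Then $|v-v^*|\le C\kappa$ on all of $X_R$.*

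*(ii) Let $p\in X_R$. If $|u-v|\le\kappa'$ on the row through $p$ within $X_R$, outside a set of area $\eta$, then $|u-v|(p)\le C(\kappa+\kappa')$.*

*Proof.* Fix $p=(\alpha_p,\beta_p,\gamma_p)\in X_R$. By symmetry, assume its labels $s_p,s_p'$ are nonpositive. Draw $\xi,\zeta$ uniformly from the ball of radius $\frac14$ about $-\gamma_p/(2R)$, and consider the plane
$$(\tilde\alpha,\tilde\beta)\mapsto p+\tfrac R4(\tilde\alpha,\ \tilde\beta,\ \tilde\alpha\xi+\tilde\beta\zeta).$$
For $d=2$ the variables $\gamma,\xi,\zeta$ are absent. For $i=1,2,3$, draw $t_i,t_i'$ uniformly within $\epsilon_*/2$ of $i$. All draws are independent.

Take the rows with labels $s_p+Rt_i/4$ and the columns with labels $s_p'+Rt_i'/4$. Add the leaves of $u$, $v$ and $v^*$ through $p$, taking $v^*=v$ for (ii). For small $\sigma$ these hyperplanes cut the plane in lines as in Lemma 2.3. All the crossings used in that lemma lie in $X_R$. Indeed, at those other than $p$,
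$$|\gamma|\le R\big(1-(\tilde\alpha+\tilde\beta)/8\big)+R(|\tilde\alpha|+|\tilde\beta|)/16<R .$$

Fix a column and $\xi$. Its crossing with row $i\ge1$ determines $(t_i,\zeta)$ through
$$t_i=\frac{4(s-s_p)}R,\qquad\zeta=\frac{\gamma-\gamma_p-(\alpha-\alpha_p)\xi}{\beta-\beta_p}.$$
This map is $C$-Lipschitz because $\beta-\beta_p\ge R/8$. So the crossing falls in a given set of area $\eta$ with probability at most $C\eta$. The same holds for the three crossings on the row through $p$, with $(t'_j,\xi)$ in place of $(t_i,\zeta)$.

For small $\eta$, some draw avoids all the exceptional sets. Apply Lemma 2.3 to each component of the affine approximations on the leaves. ∎

## 3 RNS: Ruled neighborhood selection

The algorithm takes $h$, $\rho$, $\Lambda$ and $W$ as input. It uses
$$\varepsilon=K_0h^2,\qquad E=K_3\varepsilon,\qquad n_0=\mu\rho h/8,\qquad c_1=\operatorname{vol}(B_{r/2})/10.$$
The constants are fixed in the order $r;\ K_0;\ \sigma,\eta;\ K_1;\ K_2;\ K_3;\ \mu;\ c_0;\ C_0$. The $K_i$ and $C_0$ are large, and the others are small, each in terms of those before it. The sample is split into two halves.

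### 3.1 Chains of neighborhoods

Fix a frame. A *state* at layer $j$, where $|j|\le12r/h$, is a pair $(g,A)$. Here $g\in\mathbb R^{d-1}$ has $|g|\le1$, and $A:\mathbb R^d\to\mathbb R^{m-d}$ is affine with $|A(0)|\le r$ and $\|DA\|\le\frac14$. All coefficients are multiples of $h^2$. The state has the *plank*
$$\Pi=\{y:\ |y'|\le8r,\ |y_d-jh-\langle g,y'\rangle|\le2h\}.$$
Its neighborhood consists of the first-half points with $y\in\Pi$ and $|z-A(y)|\le E$. Its *cost* is the number of these points with $|z-A(y)|>\varepsilon$. By Theorem 2.1, deleting them leaves a neighborhood whose weight vectors are all accurate.

A *chain* is a choice of one state $(g_j,A_j)$ per layer such that
$$|g_j-g_{j+1}|\le Lh,\qquad|A_j-A_{j+1}|\le\varepsilon\ \text{ on }\Pi_j.\tag{3.1}$$
Its cost is the sum of the costs of its states, and its *seed* is its state at layer $0$.

Linear interpolation of $g(jh)=g_j$ gives a ruling. We identify the chain with the function $v$ on $B_{8r}$ that equals $A_j$ on the *strip* $jh\le t(y)<(j+1)h$. An affine map bounded by $\varepsilon$ on a plank is bounded by $C\varepsilon$ on the plank widened by a constant factor. Hence (3.1) makes $v$ $C\varepsilon$-ruled. For small $h$, summing over steps of length $h$ also gives
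$$|v(y)-v(\tilde y)|\le\tfrac13|y-\tilde y|+C\varepsilon.\tag{3.2}$$

**Algorithm RNS (Ruled Neighborhood Selection).**

1. Take as origins the points of a grid of mesh $r/(10\sqrt m)$ that lie within $r$ of both $W$ and the data. Take the axes from a fixed, sufficiently fine finite net of $O(m)$.
2. For each frame and seed, compute a cheapest chain $v$ by dynamic programming. Discard it if its cost exceeds $n_0$.
3. Keep $v$ if the second half of the sample passes two tests.

   3.1 At most $n_0$ points have $y\in B_{4r}$ and $2K_1\varepsilon<|z-v(y)|\le E$.

   3.2 At least $c_1\rho$ points have $y\in B_r$ and $|z-v(y)|\le2K_1\varepsilon$.
4. For each kept chain, form the *patch* $\{(y,v(y)):y\in h^2\mathbb Z^d\cap B_r\}$. Its points with $|y|\le r/2$ are *vertices*, and each vertex is labeled by its patch.
5. Join vertices $p,p'$ by an edge of length $|p-p'|$ if $|p-p'|\le h$ and every point of the patch of $p$ within $r/10$ of $p$ is within $3K_2\varepsilon$ of the patch of $p'$.
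6. Attach each $x_i$ to the vertices within $3K_2\varepsilon$ of it. Output $\hat d_{ij}$, the least length of a path from a vertex attached to $x_i$ to a vertex attached to $x_j$. If there is no such path, output $\infty$.

There are $O(N)$ frames and $h^{-C}$ states per frame. Since $1/h\le CN$ in the theorems below, the running time is polynomial in $N$ for fixed $m$, given a distance test for $W$.

## 4 An analysis of RNS for isometric manifolds

Let $\operatorname{dist}_\Omega$ denote the shortest-path distance in $\Omega$.

**Theorem 4.1** *Assume (A1)–(A3). There are constants $K,C_0,c_0,C$, depending only on $d,m,\Lambda$, with the following property. Suppose that*
$$\frac{C_0\log N}{\rho}\le h\le c_0,\qquad\omega(Kh^2)\le c_0h.$$
*Then with probability at least $1-1/N$:*

*(a) $\hat d_{ij}\ge(1-Ch^2)\operatorname{dist}_\Omega(\tau_i,\tau_j)-Ch^2$ whenever $\tau_i,\tau_j$ are $Kh^2$-clear;*

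*(b) $\hat d_{ij}\le(1+Ch^2)|\tau_i-\tau_j|+Ch^2$ whenever $[\tau_i,\tau_j]\subset f^{-1}(W)$.*

If $f$ has gap $Kh^2$, the overlap condition holds and every point is clear. Part (a) says that neighborhoods defined by $\hat d$ have no short circuits among clear points. In particular, it separates the components of $\Omega$. The constants do not depend on the number of layers. For hypersurfaces, the overlap condition allows order $1/h$ crossings of each piece of unit size, at angles bounded below.

**Corollary 4.2** *Assume (A1) and (A2). Let $f$ have gap $1/T$, where $T\ge8$, and let $\Omega$ have volume and diameter at most $\Lambda T$. Let $\Omega_0\subset f^{-1}(W)$ be convex. Suppose that $N\ge CT^{3/2}\log T$ and that (A3) holds with $h^2=c/T$. Then with probability at least $1-1/N$,*
$$\big|\hat d_{ij}-|\tau_i-\tau_j|\big|\le\tfrac12\qquad\text{for all }\tau_i,\tau_j\in\Omega_0.$$

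*Proof.* We have $\rho\ge N/(\Lambda^2T)$. So Theorem 4.1 applies when $c$ is small and $C$ is large. The error is at most $Ch^2(1+\Lambda T)$. ∎

The rest of this section proves Theorem 4.1. Put $Kh^2=10E$. We may assume that $f(\Omega)$ comes within distance $1$ of $W$, since otherwise there are no vertices. Then $c\le\operatorname{vol}\Omega\le N/\rho$, so $1/h\le CN$.

### 4.1 Sampling and the true chains

Consider a family of at most $N^C$ subsets of $\Omega$, chosen independently of one half of the sample. By Chernoff's bounds and $\rho h\ge C_0\log N$, that half satisfies the following with probability at least $1-N^{-3}$.

- **(S1)** Each set of volume at least $\mu h$ contains more than $n_0$ of the $\tau_i$.
- **(S2)** Each set of volume at most $c_0h$ contains at most $n_0/10$ of them.
- **(S3)** Each set of volume at least $10c_1$ contains at least $c_1\rho$ of them. Each set of volume at most $c_1/(10\Lambda)$ contains fewer than $c_1\rho$.

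We use a bounded number of such families, and assume these events from now on.

Fix a maximal $r/10$-separated set of *reference points* in $f^{-1}(W)$. There are $O(N)$ of them, and by (S1) each has a sample within $r/10$. For each reference point $\tau$, choose deterministically a frame with three properties:

- its origin is within $r/10$ of $f(\tau)$;
- its $y$-space is nearly tangent at $f(\tau)$;
- its $y_d$-axis is nearly normal to the sections in the proof of Lemma 2.2.

The last requirement can be met because these sections are parallel up to an angle $O(r)$. Step 1 includes this frame. Fix the sheet $u$ and its ruling, written in the frame's coordinates.

Round the slopes $g(jh)$, and the tangent maps of $u$ along the corresponding leaves. For large $K_0$ the result is a chain, and every sample from the sheet that is observed over $\Pi_j$ has residual at most $\varepsilon$. Call the seed of this chain the *true seed*.

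Any other sample in one of the chain's neighborhoods has $f(\tau_i)$ within $2E$ of the sheet over $B_{30r}$. If $|\tau_i-\tau|<\frac12$, then (2.1) would put it on the sheet itself. So it lies in the set that defines the overlap at $\tau$. By (S2), each half has at most $n_0/10$ such samples. Each lies in at most ten planks of the chain. Thus Step 2 returns a chain of cost at most $n_0$ for the true seed.

### 4.2 A cheap chain cannot leave its sheet

**Theorem 4.3** *For every reference point, every chain $v$ with the true seed and cost at most $n_0$ satisfies $|u-v|\le K_1\varepsilon$ on $B_{5r}$.*

*Proof.* Put $\phi=u-v$. A first-half sample on the sheet contributes to the cost if its noiseless position $y\in B_{7r}$ satisfies
$$2\varepsilon<|\phi(y)|\le E/2.\tag{4.1}$$
The part of one strip where (4.1) holds is determined by the reference point, the layer and two states. There are at most $N^C$ such sets. So (S1) and the cost bound give
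$$\text{in each strip, (4.1) holds on a subset of }B_{7r}\text{ of volume less than }\mu h.\tag{4.2}$$

For $y_0\in B_{6r}$, let $\ell(y_0)$ be the leaf of $u$, and let $\theta(y_0)$ be its angle with the leaf of $v$. Put $\Theta=\max(\theta,h/\sigma)$ and
$$Z_R(y_0)=\{y:\ |y-y_0|\le R\sigma,\ \operatorname{dist}(y,\ell(y_0))\le R\sigma\Theta(y_0)\}.$$
We claim that
$$|\phi|\le K_1\varepsilon\text{ on }Z_1(y_0)\quad\Longrightarrow\quad|\phi|\le K_1\varepsilon\text{ on }Z_2(y_0)\tag{4.3}$$
for all $y_0\in\frac h{10}\mathbb Z^d\cap B_{6r}$.

This claim proves the theorem. Both normals are $C$-Lipschitz in $y_0$, and $\sigma\Theta\ge h$. So for small $\sigma$, we have $Z_1(y_1)\subset Z_2(y_0)$ for adjacent grid points $y_0,y_1$. The true seed gives $\theta(0)\le Ch^2$ and $|\phi|\le C\varepsilon$ on $Z_1(0)$. The bound therefore spreads to every $Z_1(y_0)$, and these sets cover $B_{5r}$ (each contains the leaf through $y_0$ thickened by $h$; refine the grid by a constant factor if $d$ is large).

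In the proof of (4.3), the constants $C,c$ do not depend on $K_1$ or on any later constant.

*Case 1: $\theta\le h/\sigma$.* The set $Z_2$ is within $4h$ of both leaves, so $\phi$ is within $C\varepsilon$ of an affine map on it. The set $Z_1$ has volume at least $ch$ and meets $O(1)$ strips. By (4.2), $|\phi|\le2\varepsilon$ on half of $Z_1$. An affine map bounded by $V$ on half the volume of a symmetric convex body is bounded by $CV$ on the doubled body. Hence $|\phi|\le C\varepsilon$ on $Z_2$.

*Case 2: $\theta>h/\sigma$.* Use the box coordinates at $y_0$. For small $\sigma$, we have $X_{1/5}\subset Z_1$ and $Z_2\subset X_5$. Put $\lambda=h/(100\sigma\theta)<1/100$.

A ball of radius $100\lambda$ in these coordinates lies within Euclidean distance $2h$ of the row and the column through its center. On it, $\phi$ is therefore within $C\varepsilon$ of an affine map $A$. If the center is within $5\lambda$ of $X_R$, the ball contains a ball of radius $\lambda$ inside $X_R$. So for such a center and $V\ge\varepsilon$,
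$$|\phi|\le V\text{ on }X_R\quad\Longrightarrow\quad|A|\le CV\text{ on the ball, and }\|DA\|\le CV/\lambda.\tag{4.4}$$

Suppose that $|\phi|\le K_1\varepsilon$ on $X_R$, where $R\le5$. We show that the same bound holds on $X=X_{R+\lambda}$. Iterating from $R=\frac15$ then gives (4.3).

By (4.4), $|\phi|\le CK_1\varepsilon\le E/2$ on the $\lambda$-neighborhood of $X$.

We first show that $v$ fits $u$ on $X$ at a level $\kappa=C\varepsilon$. Let $p\in X$ have $|\phi(p)|>\kappa$. The norm of an affine map is convex, so (4.1) holds on one of the two segments of length $\lambda$ leaving $p$ in the directions $\pm\partial_\alpha$. Suppose such points $p$ occupy area $a$ on a column. Their segments lie in $O(1)$ strips and fill a set of $y$-volume at least $c\sigma^d\theta\lambda a\ge c'ha$. By (4.2), $a\le C\mu\le\eta$.

Let $\mathcal C$ be the set of all chains in this frame that have the same leaf at $y_0$ and the same bounding columns of $X$ as $v$, and that fit $u$ on $X$ at level $\kappa$. The set $\mathcal C$ is specified by the reference point, $y_0$, the iteration number and $O(1)$ layers and states. Its definition does not otherwise involve the sample. Hence there are at most $N^C$ possible sets $\mathcal C$.

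Suppose some $v^*\in\mathcal C$ has $V=\sup_X|u-v^*|>K_1\varepsilon$. Fix one such $v^*$ for each $\mathcal C$, before sampling. Apply Theorem 2.4(ii) at a point where $|u-v^*|\ge V/2$. For large $K_1$, it shows that $|u-v^*|>cV$ on a subset of one row, of area more than $\eta$.

The estimate (4.4) also holds for $u-v^*$. So the lower bound $cV/2$ persists within distance $c'\lambda$ of that subset. Thickening it into $X$ gives a deterministic set $S\subset X$ of $y$-volume at least $c''\sigma^d\theta\lambda\eta\ge\mu h$, on which $|u-v^*|\ge cV/2$. By Theorem 2.4(i), *every* member of $\mathcal C$, including $v$, satisfies
$$|u-v|\ge cV/2-C\kappa>2\varepsilon\qquad\text{on }S.$$
Thus (4.1) holds throughout $S$. By (S1), applied to the at most $N^C$ sets $S$, the cost of $v$ exceeds $n_0$. This is a contradiction.

So no such $v^*$ exists. Since $v\in\mathcal C$, we get $|\phi|\le K_1\varepsilon$ on $X$. ∎

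The chain returned for a true seed passes Step 3. By Theorem 4.3 and (3.2), samples from its sheet have observed residual at most $2K_1\varepsilon$. The other relevant samples number at most $n_0/10$, and (S3) gives test 3.2.

### 4.3 Every kept chain follows a sheet

The algorithm does not know which seeds are true. A false chain might collect its points from many different sheets. The next lemma shows that each departure from a sheet leaves a trace.

**Lemma 4.4** *Let $I$ be an interval of length at most $1$, and let $I^+$ be its $h$-neighborhood. Suppose that $\psi$ is within $\kappa/10$ of an affine map on each subinterval of $I^+$ of length $2h$, and that $|\psi|>3\kappa$ somewhere on $I$. Then*
$$\big|\{s\in I:|\psi|\le\kappa\}\big|\le\frac Ch\,\big|\{s\in I^+:\kappa<|\psi|\le3\kappa\}\big|.$$

*Proof.* First suppose that $|\psi|\le3\kappa$ on $[s_0-h,s_0+h]$ for some $s_0\in I$. By symmetry, assume that $|\psi|>3\kappa$ at a point of $I$ to the right of $s_0$, and let $s_1$ be the infimum of such points. The approximation $A$ on $[s_1-h,s_1+h]$ has $|A(s_1)|\ge2.9\kappa$, and $|A|\le3.1\kappa$ on the left half. Its slope is therefore at most $6.2\kappa/h$. So $\kappa<|\psi|\le3\kappa$ on $(s_1-h/4,s_1)$, which suffices.

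Otherwise, take $s_0\in I$ with $|\psi(s_0)|\le\kappa$, and let $A$ be the approximation on $[s_0-h,s_0+h]$. Then $|A|\le1.1\kappa$ on a set of length at most $2.2\kappa/|A'|$. Also $|A|$ passes from $1.1\kappa$ to $2.9\kappa$, which takes length at least $1.8\kappa/|A'|$. So within this interval, the first set in the lemma is at most twice as long as the second. Cover the first set by such intervals with bounded overlap. ∎

**Theorem 4.5** *For every kept chain $v$ there is a sheet $u$ with $|u-v|\le K_2\varepsilon$ on $B_r$.*

*Proof.* Put $\kappa=3K_1\varepsilon$, and let $\phi(\tau)=z-v(y)$, where $(y,z)=f(\tau)$. Define subsets of $\Omega$ by
$$S=\{y\in B_{3r},\ \kappa<|\phi|\le3\kappa\},\qquad G=\{y\in B_{r+h^2},\ |\phi|\le\kappa\}.$$
The first half of the sample determines one chain for each possible frame and seed, so at most $N^C$ chains in all. Apply (S1) and (S3) to the second half. Step 3 and (3.2) then give
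$$\operatorname{vol}S\le\mu h,\qquad\operatorname{vol}G\ge c_1/(10\Lambda).$$

*Finding the sheet.* For a unit vector $e$, call $\tau\in G$ *$e$-bad* if $|\phi|>3\kappa$ somewhere on $\tau+[-\frac r2,\frac r2]e$. These segments lie in $\Omega$ by (A2). On their subintervals of length $2h$, the function $\phi$ is within $C\varepsilon\le\kappa/10$ of an affine map.

Cut each line in direction $e$ into intervals of length $r/4$. For each interval that contains an $e$-bad point, apply Lemma 4.4 to the segment centered at that point. By Fubini's theorem, the $e$-bad points have volume at most $C\operatorname{vol}(S)/h\le C\mu$. Averaging over $e$, we find $\tau_0\in G$ that is $e$-bad for at most a fraction $C\mu$ of the directions.

For every other direction, (3.2) and Taylor's formula show that $Df(\tau_0)e=(e_y,e_z)$ satisfies $|e_z|\le|e_y|/3+Cr$. These directions form a fine net of the sphere when $\mu$ is small. So the tangent space has slope at most $1$, and Lemma 2.2 gives a sheet $u$ through $f(\tau_0)$.

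From now on, regard $\phi=u-v$ as a function of $y$. The segments from $\tau_0$ in those directions fill a set of volume at least $c$ on which $|\phi|\le3\kappa$. Hence
$$G'=\{y\in B_{2r}:|\phi|\le\kappa\},\qquad S'=\{y\in B_{3r}:\kappa<|\phi|\le3\kappa\}$$
satisfy $\operatorname{vol}G'\ge c$ and $\operatorname{vol}S'\le\mu h$.

*The uniform bound.* Let $H$ be any hyperplane, with unit normal $n$, and let $F=\{y\in H\cap B_{2r}:|\phi|>3\kappa\}$. Half of $G'$ lies at distance at least $c'$ from $H$. For $y\in F$, polar coordinates about $y$ and Lemma 4.4 give
$$c\le\int_{|\langle e,n\rangle|\ge c'}|G'\cap(y+\mathbb Re)|\,de\le\frac Ch\int_{|\langle e,n\rangle|\ge c'}|S'\cap(y+\mathbb Re)|\,de.$$
Integrate over $y\in F$. For each $e$, the map $(y,s)\mapsto y+se$ has Jacobian at least $c'$. Therefore $\operatorname{area}F\le C\operatorname{vol}(S')/h\le C\mu$.

Now take $y_0\in B_r$. If $\theta(y_0)>h/\sigma$, use this area bound on all rows and columns. Theorem 2.4(ii) gives $|\phi(y_0)|\le C\kappa$. If $\theta(y_0)\le h/\sigma$, use it on the hyperplanes parallel to $\ell(y_0)$. It shows that $|\phi|\le3\kappa$ on half of $Z_1(y_0)$, and we conclude as in Case 1 above. Take $K_2\ge3CK_1$. ∎

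### 4.4 Distances and coordinates

*Proof of Theorem 4.1.* We first record a consequence of the overlap condition. Suppose $f(\tau')$ is within $\frac12$ of $W$, and $f$ maps $B(\tau,cr)$ to within less than $Kh^2$ of $f(B(\tau',\frac14))$. The ball $B(\tau,cr)$ has volume greater than $c_0h$, so it meets $B(\tau',\frac12)$. Then (2.1) gives
$$|\tau-\tau'|\le2|f(\tau)-f(\tau')|.\tag{4.5}$$
In particular, the sheet in Theorem 4.5 is unique.

For a vertex $p$, let $f(\tau(p))$ be the nearest point of its sheet. The vector $p-f(\tau(p))$ is normal to the sheet and has length at most $K_2\varepsilon$.

Let $p,p'$ be joined by an edge, and put $s=|\tau(p)-\tau(p')|$. The test in Step 5 supplies the hypothesis of (4.5), so $s\le3h$. Each of the two normal vectors has inner product $O(h^2s^2)$ with the chord $f(\tau(p))-f(\tau(p'))$. With (2.1), this yields
$$(1-Ch^2)s^2\le|p-p'|^2\le(1+Ch^2)s^2+Ch^4.\tag{4.6}$$
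If a clear sample $x_i$ is attached to $p$, then $|\tau_i-\tau(p)|<1$, and hence $|\tau_i-\tau(p)|\le Ch^2$. Summing the left inequality of (4.6) along a path proves (a).

For (b), divide $[\tau_i,\tau_j]$ into pieces of length between $h/4$ and $h/2$. Use a single piece if the segment is shorter. Each division point, including the two ends, is within $r/10$ of a reference point, whose chain is kept. That chain has a vertex $p_k$ with $|y|\le r/4$ that is within $2K_2\varepsilon$ of the image of the division point. Then $\tau(p_k)$ is within $Ch^2$ of the division point.

The end vertices are attached to $x_i$ and $x_j$. Consecutive vertices pass Step 5, because their patches follow the same part of the manifold. If the segment is shorter than $h/4$, the triangle inequality proves (b).

Otherwise, $\tau(p_{k+1})-\tau(p_k)$ has a component $l_k\ge h/5$ along the segment and a component $O(h^2)$ across it. By (4.6), $|p_{k+1}-p_k|\le(1+Ch^2)l_k$. The $l_k$ telescope to at most $|\tau_i-\tau_j|+Ch^2$, which proves (b). ∎

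**Corollary 4.6** *In Theorem 4.1, suppose that $f$ has gap $Kh^2$ and that $\Omega_0\subset f^{-1}(W)$ is convex. Suppose a base sample $x_o$ with $B(\tau_o,1)\subset\Omega_0$ is given. Then from $\hat d$ one can compute $t_i\in\mathbb R^d$ such that, for some orthogonal $Q$,*
$$|t_i-Q(\tau_i-\tau_o)|\le Ch^2(1+|\tau_i-\tau_o|)^2\qquad\text{for all }\tau_i\in\Omega_0.$$

*Proof.* Put $\hat\Gamma_{ik}=(\hat d_{oi}^2+\hat d_{ok}^2-\hat d_{ik}^2)/2$. Among the samples with $\hat d_{ok}\le\frac12$, choose a set $J$ of $d$ samples that maximizes $\det\hat\Gamma_{JJ}$. Let $V$ have columns $\tau_k-\tau_o$, $k\in J$. Then
$$\hat\Gamma_{JJ}=V^TV+O(h^2),\qquad\hat\Gamma_{Ji}=V^T(\tau_i-\tau_o)+O\big(h^2(1+|\tau_i-\tau_o|)^2\big).$$
The samples are $r/5$-dense in $\Omega_0$, so $|\det V|\ge c$. Take $t_i=\hat\Gamma_{JJ}^{-1/2}\hat\Gamma_{Ji}$ and $Q=(V^TV)^{-1/2}V^T$. ∎

In particular, weight vectors of bounded $\ell_1$-norm computed from the $t_i$ near the base sample reconstruct the true parameters with error $O(h^2)$.

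## 5 Comparison to other methods

We use the following roll, with $m=d+1$ and $\delta=1/T$.

Take a smooth closed convex plane curve of curvature at most $\frac14$ that contains a horizontal unit segment. Traverse it $T$ times while moving smoothly outward along its normal, by $4\delta$ per turn. Keep the offset constant along the horizontal segment. The resulting spiral $\Gamma$ contains a vertical stack of $T$ unit segments with spacing $4\delta$.

Parametrize $\Gamma$ by arc length and set
$$f(s,\tilde\tau)=(\Gamma(s),\tilde\tau),\qquad\Omega=(0,\operatorname{length}\Gamma)\times(0,10)^{d-1}.$$
Let $\Omega_0$ be the product of the middle third of the turns with $[3,7]^{d-1}$. The sampling is uniform and noiseless, so $\rho\asymp N/T$.

### 5.1 Nearest neighbors

Consider an ambient ball of radius $s\in[C\delta,1]$ about a point of $f(\Omega_0)$. In expectation it contains order $\rho s^d$ samples from the same turn, and order $s/\delta$ times as many from other turns. If $N\ll T^{d+1}$, a ball large enough to contain one correct neighbor therefore consists mostly of short circuits.

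### 5.2 A lower bound for all methods

**Theorem 5.1** *For large $T$ there is a finite family of rolls with gap $1/T$, all defined on one box $\Omega$ of volume and diameter $O(T)$. They satisfy (A1) and (A2) with a common window $W$, and they all map a common convex set $\Omega_0$ into $W$. For every estimator $\hat d$ based on $N$ uniform noiseless samples, where $T\le N\le cT^{3/2}\log T$, some roll in the family has the following property. With probability at least $3/4$, there is a sample $\tau_j\in\Omega_0$ such that*
$$\big|\hat d_{ij}-|\tau_i-\tau_j|\big|\ge1$$
*for at least $cN\exp(-CN/T^{3/2})\ge c\sqrt T$ samples $\tau_i\in\Omega_0$.*

*Proof.* In the outer half of the turns of $\Omega_0$, form the pairs of turns $(3k,3k+1)$. Divide their horizontal segments into intervals of length $C\sqrt\delta$. A *cell* is the part of a pair of turns over one interval, including all values of $\tilde\tau$. There are $\asymp T^{3/2}$ cells.

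Give each cell a sign. Displace both of its turns vertically by $\pm2\delta\chi$, according to that sign. Here $\chi$ is a fixed smooth bump with values in $[0,1]$, rescaled to the interval and equal to $1$ on its middle third.

For large $C$ the curvature stays at most $1$, and the gap is at least $\delta$. Both signs give the same arc lengths. So after reparametrization by arc length, the sets $\Omega$ and $\Omega_0$ and the parameters at the ends of each cell do not depend on the signs.

Let $W$ be the union of the images of $\Omega_0$ over all choices of signs. Condition (A2) holds because a third of the turns has total thickness about $4/3$.

Call the middle third of a cell, at the height halfway between its two original turns, its *plateau*. For one sign the plateau belongs to the lower turn, and for the other sign it belongs to the upper turn. Call a cell *ambiguous* if it contains exactly one sample, and that sample lies on the plateau with $\tilde\tau\in[3,7]^{d-1}$. This property depends only on the observed points. Changing the sign of an ambiguous cell does not change their likelihood.

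Draw all signs independently and uniformly. Given the data and the signs of the other cells, the signs of the ambiguous cells are then independent and uniform.

A sample falls in a given cell with probability $p\asymp T^{-3/2}$. It falls on the relevant part of the plateau with probability $p'\asymp p$. So a cell is ambiguous with probability $\pi_0=Np'(1-p)^{N-1}$. Two given cells are both ambiguous with probability
$$N(N-1)p'^2(1-2p)^{N-2}\le\pi_0^2(1-p)^{-2}.$$
The number $Y$ of ambiguous cells therefore satisfies
$$\mathbb EY\ge cN\exp(-CN/T^{3/2})\ge c\sqrt T,\qquad\operatorname{Var}Y\le\mathbb EY+Cp(\mathbb EY)^2.$$
By Chebyshev's inequality, $Y\ge\mathbb EY/2$ with probability tending to one.

Also with probability tending to one, some sample $x_j$ lies in the innermost quarter of the turns of $\Omega_0$. Changing the sign of an ambiguous cell moves the parameter $\tau_i$ of its sample by a full turn. The first coordinates of $\tau_i$ and $\tau_j$ differ by at least $cT$, so this changes $|\tau_i-\tau_j|$ by at least $2$.

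Given the data, each estimate $\hat d_{ij}$ is thus wrong by at least $1$ for one of the two signs of its cell. These signs are independent. So with probability tending to one, at least $Y/4$ of the estimates are wrong. Averaging over the signs gives a fixed roll with the stated property. ∎

For $N\le T^{3/2}$, the theorem says that a constant fraction of the sample is misplaced. Together with Corollary 4.2, it identifies $T^{3/2}\log T$ as the order of the sample size needed to recover all the distances in $\Omega_0$, in every fixed dimension $d\ge2$. We do not know the corresponding order when the Gauss map has rank greater than one.
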